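\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ucb}{{\rm ucb}}
\DeclareMathOperator{\sign}{sign}

\title{The Regret of PAUSE: A Short Proof Under a Margin
and Counterexamples Without One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning systems often select their participants with a bandit
policy. The PAUSE policy of Peleg \emph{et al.} does so while weighing latency,
generalization, and privacy, and its main theorem asserts a logarithmic regret
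bound whenever the users have distinct expected latencies. We show that this
theorem is false as stated, so it has no proof at full strength. With two
deterministic users and the averaged reward of the original paper, the regret
after $n$ rounds can be $\Theta(\sqrt{n\log n})$. With three users and a general
bounded reward, it can be linear. We then give a short, self-contained proof of
what remains true. On every instance, the claimed bound holds, with smaller
constants, for the regret of the rounds whose score gap reaches the threshold
appearing in the bound. The full claim follows under a margin condition that the
original proof uses but does not establish. The argument consists of
Hoeffding's inequality, one chain of inequalities, and the pigeonhole principle.
It also gives a margin-free bound on the accumulated score gap whose order in
$n$ is tight.
\end{abstract}

\section{Introduction}
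\label{sec:intro}
In federated learning (FL), a server trains a model through repeated exchanges
with users who keep their data locally~\cite{mcmahan}. A round lasts as long as
its slowest participant, and the speeds of the users are initially unknown.
Choosing the participants is therefore often treated as a multi-armed bandit
(MAB) problem~\cite{xia}.

Selecting only fast users neglects the data of the others and concentrates the
privacy loss on a few devices. Ben Ami, Cohen, and Zhao~\cite{benami} addressed
the first issue by adding a history-dependent generalization term to the reward.
They gave a logarithmic regret bound for an upper confidence bound (UCB) policy,
assuming that the rewards are quantized. Peleg \emph{et al.}~\cite{pause} added
a privacy term and allowed both terms to be general bounded functions. Their
policy is called \emph{privacy-aware active user selection} (PAUSE). Its main
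guarantee~\cite[Thm.~3]{pause} is a logarithmic regret bound with no
quantization assumption, expressed through the smallest difference $\delta$
between the expected latencies of two users.

The proof in~\cite{pause} follows the counter-based method of Gai,
Krishnamachari, and Jain~\cite{gai}, which extends the UCB analysis of Auer
\emph{et al.}~\cite{auer}. A more direct style is common for combinatorial
bandits~\cite{chen,kveton}: one discards the rounds in which a confidence
interval fails, and bounds the loss in the others by confidence radii. Related
bounds for bottleneck rewards appear in~\cite{akerblom}. The logarithmic bounds
of~\cite{gai,chen,kveton} depend on a gap between the values of \emph{sets}. In
PAUSE these values move with the history, and a gap between \emph{users} need
not keep them apart.

Our aim is a simple proof of the regret bound of PAUSE. This cannot be achieved
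for the statement as printed, which we disprove. We instead prove a bound that
holds on every instance and yields the printed inequality under the margin
condition on which its original proof relies. Our proof uses the standard
optimism argument of~\cite{auer,chen,kveton}, for which we claim no novelty. It
is short because each round is charged to one user, the selected user of
smallest mean speed. No auxiliary counters, smoothness conditions, or
initialization phase are needed.

Two counterexamples show that the margin condition cannot be dropped. They draw
on the behavior of UCB with nearly tied arms, described by Kalvit and
Zeevi~\cite{kalvit}, and on the fact that an expected minimum is not determined
by the individual means~\cite{chengeneral,akerblom}. We are not aware of an
earlier refutation of~\cite[Thm.~3]{pause}.

Section~\ref{sec:model} sets up the model and states the claim.
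Section~\ref{sec:proof} contains the short proof, Section~\ref{sec:counter}
presents the counterexamples, and Section~\ref{sec:conclusion} concludes.

\noindent\emph{Notation:} We write $\E[\cdot]$, $\bP(\cdot)$, and $\1(\cdot)$
for expectations, probabilities, and indicators. Logarithms are natural, and
$\cS$ always denotes a set of $m$ users.

\section{System Model and Preliminaries}
\label{sec:model}
We recall the reward and the policy of~\cite{pause} in
Subsections~\ref{ssec:reward} and~\ref{ssec:policy}, and state the claimed bound
in Subsection~\ref{ssec:problem}.

\subsection{Preliminaries: Latency and Reward}
\label{ssec:reward}
In each round $t\geq 1$, the server selects $m$ users from
$\bK=\{1,\ldots,K\}$ and then observes their latencies. The latency vectors
$(\tau_{k,t})_{k\in\bK}$ are i.i.d.\ across rounds, with
$\tau_{k,t}\geq\tau_{\min}>0$. The \emph{speed} of user $k$ is
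$X_{k,t}\triangleq\tau_{\min}/\tau_{k,t}\in(0,1]$, and its mean is $\mu_k$.

Let $T_k(s)$ be the number of selections of user $k$ in rounds $1,\ldots,s$.
User $k$ holds the part $\cD_k$ of the data $\cD$. Its generalization and
privacy terms are
\begin{align*}
g_k(s)&\triangleq|u_k(s)|^{\beta}\sign u_k(s),
\quad u_k(s)\triangleq\frac{m|\cD_k|}{|\cD|}-\frac{T_k(s)}{s},\\
p_k(s)&\triangleq 1-\frac{1}{\bar\epsilon}\sum_{i=1}^{T_k(s)}\epsilon_i .
\end{align*}
Here $\beta>1$, and the privacy budgets $\epsilon_i>0$ sum to
$\bar\epsilon$.\footnote{We take $g_k(0)=0$ and $p_k(0)=1$. Other initial values
change only the reward of the first round.} The \emph{geometric budget} used
in~\cite{pause} is $\epsilon_i=\bar\epsilon(e^{\eta}-1)e^{-\eta i}$ with
$\eta>0$, for which $p_k(s)=e^{-\eta T_k(s)}$.

Given weights $\alpha,\gamma\geq0$ and bounded functions $\Phi_{\rm g}$ and
$\Phi_{\rm p}$, define the \emph{offset}
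\begin{align*}
B_t(\cS)\triangleq{}&\alpha\,\Phi_{\rm g}(\{g_k(t-1)\}_{k\in\cS},\cS)\\
&+\gamma\,\Phi_{\rm p}(\{p_k(t-1)\}_{k\in\cS},\cS).
\end{align*}
Any two offsets differ by at most
$b\triangleq\alpha\Delta_{\Phi_{\rm g}}+\gamma\Delta_{\Phi_{\rm p}}$, where
$\Delta_\Phi\triangleq\sup\Phi-\inf\Phi$. In the \emph{averaged
case}~\cite[Sec.~III-D]{pause}, $\Phi_{\rm g}$ and $\Phi_{\rm p}$ are the
averages of $g_k$ and $p_k$ over $\cS$. The \emph{reward} and the \emph{score}
of $\cS$ in round $t$ are, respectively,
\begin{align}
r(\cS,t)&\triangleq\min_{k\in\cS}X_{k,t}+B_t(\cS),\\
C(\cS,t)&\triangleq\min_{k\in\cS}\mu_k+B_t(\cS).
\end{align}

\subsection{Preliminaries: The PAUSE Policy}
\label{ssec:policy}
Let $\bar\mu_k(s)$ be the average of the speeds observed from user $k$ in rounds
$1,\ldots,s$. Set $\ucb(k,s)\triangleq\bar\mu_k(s)+h_k(s)$, where
\begin{equation}
h_k(s)\triangleq\sqrt{\frac{(m+1)\log s}{T_k(s)}}.
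\end{equation}
When $T_k(s)=0$, we set $\bar\mu_k(s)=0$ and $h_k(s)=\infty$. In round $t$,
PAUSE selects a set $\cP_t$ that maximizes the \emph{index}
\begin{equation}
I(\cS,t)\triangleq\min_{k\in\cS}\ucb(k,t-1)+B_t(\cS).
\end{equation}
It is compared with a Genie, whose set $\cG_t$ maximizes $C(\cS,t)$. As in the
proof in~\cite{pause}, both use the offsets generated by the history of PAUSE.
Ties are broken by any rule based on the information $\cF_{t-1}$ available
before round $t$.

\subsection{Problem Formulation}
\label{ssec:problem}
The regret of PAUSE is
\begin{equation}
R^{\cP}(n)\triangleq\E\Bigl[\sum_{t=1}^n\ell_t\Bigr],
\quad \ell_t\triangleq r(\cG_t,t)-r(\cP_t,t).
\end{equation}
Let $\Delta_{\max}$ be the largest possible reward gap between the Genie's set
and any set. It may be read as a realized or as an expected gap, since we use
only that $0\leq\Delta_{\max}<\infty$ and
\begin{equation}
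\label{eq:dmax}
\E[\ell_t\mid\cF_{t-1}]\leq\Delta_{\max}.
\end{equation}
With $\delta\triangleq\min_{i\neq j}|\E[\tau_{i,1}]-\E[\tau_{j,1}]|>0$, the
claim of~\cite[Thm.~3]{pause} is
\begin{equation}
\label{eq:claim}
R^{\cP}(n)\leq K(\Delta_{\max}\!+\!\delta)
\Bigl(\frac{4(m\!+\!1)\log n}{\delta^2}+1+\frac{2\pi^2}{3}\Bigr).
\end{equation}

Define the \emph{score gap} $d_t\triangleq C(\cG_t,t)-C(\cP_t,t)\geq0$, which is
determined by $\cF_{t-1}$. In bounding the term it calls $(3a)$, the proof
in~\cite{pause} uses the following property with $\Delta=\delta$.

\begin{definition}[Margin]
An instance has \emph{margin} $\Delta>0$ if, almost surely, $d_t\geq\Delta$ in
every round with $\cP_t\neq\cG_t$.
\end{definition}

This property does not follow from the model. To state a result that needs no
extra hypothesis, we consider the regret of the rounds whose score gap is at
least $\Delta$,
\begin{equation}
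R_\Delta(n)\triangleq\E\Bigl[\sum_{t=1}^n\1(d_t\geq\Delta)\,\ell_t\Bigr].
\end{equation}

\section{A Short Regret Proof}
\label{sec:proof}
The whole proof is in Subsection~\ref{ssec:regret}.
Subsection~\ref{ssec:special} gives instances with a margin, and
Subsection~\ref{ssec:free} bounds the score gaps without one.
Subsection~\ref{ssec:discussion} compares the argument with earlier ones.

\subsection{Regret Analysis}
\label{ssec:regret}
We use Hoeffding's inequality~\cite{hoeffding}: the average of $j$ i.i.d.\
variables in $[0,1]$ differs from its mean by more than $x\geq0$ with
probability at most $2e^{-2jx^2}$. Call round $t$ \emph{accurate} if
$|\bar\mu_k(t-1)-\mu_k|\leq h_k(t-1)$ for all $k\in\bK$. In an accurate round,
every user satisfies
\begin{equation}
\label{eq:sandwich}
\mu_k\leq\ucb(k,t-1)\leq\mu_k+2h_k(t-1).
\end{equation}

\begin{lemma}
\label{lem:accurate}
The expected total number of inaccurate rounds is at most $K\pi^2/3$.
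\end{lemma}

\begin{proof}
Each selection precedes the latencies of its round, so the speeds observed from
a user are successive terms of an i.i.d.\ sequence
(see~\cite[Sec.~4.6]{lattimore}). Round $1$ is accurate. Round $s+1\geq2$ is
inaccurate only if, for some $k\in\bK$ and $1\leq j\leq s$, the average of the
first $j$ terms for user $k$ differs from $\mu_k$ by more than
$\sqrt{(m+1)(\log s)/j}$. This has probability at most
$Ks\cdot2s^{-2(m+1)}\leq2Ks^{-2}$. Summing over $s$ proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:main}
For every instance, every $\Delta>0$, and every $n\geq1$,
\begin{equation}
\label{eq:main}
R_\Delta(n)\leq K\Delta_{\max}
\Bigl(\frac{4(m+1)\log n}{\Delta^2}+1+\frac{\pi^2}{3}\Bigr).
\end{equation}
If the instance has margin $\Delta$, then $R^{\cP}(n)=R_\Delta(n)$. In
particular, \eqref{eq:claim} holds on every instance with margin $\delta$.
\end{theorem}

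\begin{proof}
Let $A_t$ be a user of smallest mean speed in $\cP_t$. Give round $t$ the
\emph{label} $(A_t,T_{A_t}(t-1))$. No label occurs twice, because $T_{A_t}$
increases in round $t$.

In an accurate round, \eqref{eq:sandwich} and the choice of $\cP_t$ give
\begin{align}
C(\cG_t,t)&\leq I(\cG_t,t)\leq I(\cP_t,t)\notag\\
&\leq\ucb(A_t,t-1)+B_t(\cP_t)\notag\\
&\leq C(\cP_t,t)+2h_{A_t}(t-1).
\label{eq:chain}
\end{align}
That is, $d_t\leq2h_{A_t}(t-1)$. Hence an accurate round $t\leq n$ with
$d_t\geq\Delta$ has a label $(k,j)$ with
\[
0\leq j\leq L\triangleq\frac{4(m+1)\log n}{\Delta^2}.
\]
There are at most $K(L+1)$ such labels. By Lemma~\ref{lem:accurate}, the
expected number of rounds $t\leq n$ with $d_t\geq\Delta$ is therefore at most
$K(L+1+\pi^2/3)$. Conditioning on $\cF_{t-1}$ and using \eqref{eq:dmax} gives
\eqref{eq:main}. Under margin $\Delta$, all other rounds have $\cP_t=\cG_t$ and
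so $\ell_t=0$.
\end{proof}

\subsection{Special Case: Small Offsets}
\label{ssec:special}
A gap between users does yield a margin when the offsets are too small to close
it. Order the mean speeds as $\mu_{(1)}\geq\cdots\geq\mu_{(K)}$.

\begin{proposition}
If $m<K$ and $\Delta\triangleq\mu_{(m)}-\mu_{(m+1)}-b>0$, then the instance has
margin $\Delta$.
\end{proposition}

\begin{proof}
The $m$ fastest users have minimum mean speed $\mu_{(m)}$. Any other set has
minimum mean speed at most $\mu_{(m+1)}$, and its offset is larger by at most
$b$.
\end{proof}

For example, when $\alpha=\gamma=0$, inequality \eqref{eq:claim} is true with
$\delta$ replaced by $\delta_\mu\triangleq\min_{i\neq j}|\mu_i-\mu_j|$, provided
that $\delta_\mu>0$.

\subsection{Margin-Free Analysis}
\label{ssec:free}
The same labels control the accumulated score gap.

\begin{proposition}
\label{prop:free}
For every instance and every $n\geq1$,
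\begin{align*}
\E\Bigl[\sum_{t=1}^n d_t\Bigr]\leq{}&4\sqrt{(m+1)Kn\log n}\\
&+K(1+b)\bigl(1+\pi^2/3\bigr).
\end{align*}
The left side equals $R^{\cP}(n)$ if $m=1$ or if the latencies are
deterministic.
\end{proposition}

\begin{proof}
Always $d_t\leq1+b$. The inaccurate rounds and the at most $K$ rounds with a
label $(k,0)$ thus contribute at most the second term. By \eqref{eq:chain}, any
other round $t\leq n$ with label $(k,j)$ has
$d_t\leq2\sqrt{(m+1)(\log n)/j}$. Suppose $n_k$ of these rounds have $A_t=k$.
Their values of $j$ are distinct positive integers, so their values of
$j^{-1/2}$ sum to at most $2\sqrt{n_k}$. Since $\sum_kn_k\leq n$, we have
$\sum_k\sqrt{n_k}\leq\sqrt{Kn}$, which gives the first term. In the two cases
listed, $\E[\ell_t\mid\cF_{t-1}]=d_t$.
\end{proof}

\subsection{Discussion}
\label{ssec:discussion}
The proof in~\cite{pause} maintains counters on $\cP_t\cup\cG_t$ and takes a
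union bound over $2m$ sample counts. It tracks the minimizers of both $\ucb$ and
$\mu$ in both sets, and relates these four users through two three-way case
analyses. The chain \eqref{eq:chain} replaces all of this. It never identifies
the slowest user of the Genie's set, so the users need not have distinct means.

The closest general result is~\cite[Thm.~1]{chen}, whose optimism step is the
model for \eqref{eq:chain}. It concerns a fixed reward function and a different
confidence radius, and it works through a smoothness condition involving all
selected arms. Here a minimum is simply bounded by one of its terms, whose
sample count then labels the round. The offsets cancel, so their dependence on
the history plays no role. The right side of \eqref{eq:main} agrees with that
of~\cite[Thm.~1]{benami}, with the margin in place of the quantization step.

To justify a margin, \cite{pause} pays the Genie an extra $\delta$ whenever
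$\cG_t\neq\cP_t$. This payment does not enter the indices that PAUSE compares.
It only turns $d_t\leq2h_{A_t}(t-1)$ into
$d_t+\delta\leq2h_{A_t}(t-1)+\delta$, which places no limit on the number of
rounds with a small positive gap. The next section shows that this step cannot
be repaired.

\section{Counterexamples Without a Margin}
\label{sec:counter}
Each instance below is fixed independently of $n$, has $\delta>0$ and
$\delta_\mu>0$, and has regret growing faster than $\log n$ under every
tie-breaking rule. Thus \eqref{eq:claim} is not rescued by changing its
constants or by reading $\delta$ as $\delta_\mu$.

\subsection{Averaged Generalization and Privacy Terms}
The claim already fails in the averaged case, with no randomness.

\begin{theorem}
\label{thm:sqrt}
Consider the averaged case with $K=2$, $m=1$, equal dataset sizes, and the
geometric budget. Let $\tau_{\min}=\tau_{1,t}=1$, $\tau_{2,t}=2$, $\alpha=4$,
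$\beta=2$, and $\gamma\geq0$. Then, as $n\to\infty$,
\[
\frac{1}{32}-o(1)\leq\frac{R^{\cP}(n)}{\sqrt{n\log n}}\leq8+o(1).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sqrt}.
\end{proof}

The generalization term keeps the slower user active in at least a quarter of
the rounds, while its larger confidence radius causes it to be selected when its
score is slightly too low. Ordinary UCB has regret of the same order when the
gap between two arms is tuned to the horizon~\cite{kalvit}. Here the reward
itself produces such gaps. Theorem~\ref{thm:sqrt} also shows that the order in
$n$ of Proposition~\ref{prop:free} is tight.

\subsection{General Bounded Terms}
When $m\geq2$, sets with nearly equal scores can have quite different expected
rewards. The regret then need not even be sublinear.

\begin{theorem}
\label{thm:linear}
Let $K=3$, $m=2$, $\tau_{\min}=1$, $\tau_{1,t}=4$, and $\tau_{2,t}=2$, and let
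$\tau_{3,t}$ be uniform on $\{1,4\}$. Use the geometric budget, $\alpha=1/4$,
and $\gamma=1$. Let $\Phi_{\rm g}=1$ and $\Phi_{\rm p}=p_1(t-1)$ on the set
$\{1,3\}$, and let both vanish on the other sets. Then
\[
R^{\cP}(n)\geq\Bigl(\frac{1}{32}-o(1)\Bigr)n.
\]
The same bound holds if the Genie's offsets are computed from its own selection
history.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Distinct expected latencies do not give PAUSE logarithmic regret. A margin
between the scores of sets does, and the resulting bound has a short proof that
charges each round to its slowest selected user. Without a margin, the expected
accumulated score gap is $\mathcal{O}(\sqrt{n\log n})$, this order is attained,
and the regret itself can be linear. These findings concern only the regret
theorem of~\cite{pause}. Its privacy guarantee and its experiments do not rely
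on that theorem.

\appendices
\section{Proof of Theorem~\ref{thm:sqrt}}
\label{app:sqrt}
The upper bound is Proposition~\ref{prop:free}. For the lower bound, write
$x_s\triangleq T_1(s)/s$ for $s\geq1$. We have $\mu_1=1$, $\mu_2=1/2$, and
$g_2(s)=-g_1(s)$. The score advantage of user~$1$ in round $s+1$ is therefore
\begin{align*}
D_s&\triangleq C(\{1\},s+1)-C(\{2\},s+1)\\
&=\psi(x_s)+\gamma\bigl(p_1(s)-p_2(s)\bigr),
\end{align*}
where $\psi(x)\triangleq\frac12-8(x-\frac12)|x-\frac12|$. The function $\psi$ is
strictly decreasing, and
\begin{equation}
\label{eq:psi}
\psi\bigl(\tfrac34-y\bigr)=4y-8y^2,\qquad0\leq y\leq\tfrac14.
\end{equation}
Define
\[
y_s\triangleq\frac18\sqrt{\frac{\log s}{s}},
\qquad f(s)\triangleq s\bigl(\tfrac34-y_s\bigr).
\]
Since $(\log s)/s\leq1/e<4/9$, we have $0\leq y_s<1/12$, and hence
$2s/3<f(s)\leq3s/4$. This gives $f(1)<f(2)<f(3)$. As $y_s$ decreases for
$s\geq3$, $f$ is increasing on the positive integers.

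We first show that PAUSE selects user~$2$ in round $s+1$ whenever
$T_1(s)>f(s)$. If $T_2(s)=0$, then only user~$2$ has an infinite index.
Otherwise both empirical means are exact, and
\[
I(\{1\},s+1)-I(\{2\},s+1)=D_s+h_1(s)-h_2(s).
\]
Here $x_s>3/4-y_s>2/3$. Thus $p_1(s)\leq p_2(s)$, and \eqref{eq:psi} gives
$D_s<4y_s$. Also, $T_2(s)<s/3$ and $T_1(s)>2s/3$ give
\[
h_2(s)-h_1(s)\geq(\sqrt6-\sqrt3)\sqrt{\frac{\log s}{s}}\geq4y_s.
\]
So user~$2$ has the strictly larger index, as required.

Since $T_1(1)\leq1$ and $f$ is increasing, induction now gives
$T_1(s)\leq f(s)+1$ for all $s\geq1$. For all large $s$ we have
$1/s\leq y_s/2$, and therefore
\[
x_s\leq\tfrac34-\tfrac12y_s,\qquad T_2(s)\geq s/4.
\]
By \eqref{eq:psi}, there is then a constant $s_0\geq3$ such that
\[
D_s\geq2y_s-2y_s^2-\gamma e^{-\eta s/4}\geq y_s
\qquad\text{for all }s\geq s_0.
\]
The latencies are deterministic, so $\ell_t=d_t\geq0$ in every round. For large
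$n$, user~$2$ is selected in at least $n/4-s_0$ of the rounds $s+1$ with
$s_0\leq s<n$. Each of them costs $D_s\geq y_s\geq y_n$. Hence
\[
R^{\cP}(n)\geq\Bigl(\frac n4-s_0\Bigr)y_n
=\Bigl(\frac1{32}-o(1)\Bigr)\sqrt{n\log n},
\]
which is the lower bound.\hfill$\square$

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}
The mean speeds are $(1/4,1/2,5/8)$, and $\delta=1/2$. Writing $p_1$ for
$p_1(t-1)$, the three sets have the following values:
\[
\begin{array}{c|ccc}
\cS&\{1,3\}&\{2,3\}&\{1,2\}\\ \hline
C(\cS,t)&1/2+p_1&1/2&1/4\\
\E[r(\cS,t)\mid\cF_{t-1}]&1/2+p_1&3/8&1/4
\end{array}
\]
Since $p_1>0$, the Genie selects $\{1,3\}$ after every history. Each selection
containing user~$2$ costs at least $1/8$ in conditional expectation, so
\begin{equation}
\label{eq:T2}
R^{\cP}(n)\geq\E[T_2(n)]/8.
\end{equation}

Let $n\geq4$ and suppose that $T_2(n)\leq n/4$. Then $\{1,3\}$ is selected in at
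least $3n/4$ of the first $n$ rounds. Let $s+1$ be the last of them. We have
$n\geq s\geq T_1(s)\geq3n/4-1\geq n/2$ and $T_2(s)\leq n/4$. Consequently
$p_1(s)\leq e^{-\eta n/2}$, and
\[
h_1(s)\leq\sqrt{\frac{6\log s}{n}},\qquad
h_2(s)\geq\sqrt{\frac{12\log s}{n}}.
\]
For all $n$ beyond a constant depending only on $\eta$, these bounds imply
$h_1(s)+p_1(s)<\min\{h_2(s),1/8\}$.

Users $1$ and $2$ are deterministic, so $\ucb(k,s)=\mu_k+h_k(s)$ for $k=1,2$. If
round $s+1$ were accurate, we would also have $\ucb(3,s)\geq5/8$, and then
\begin{align*}
I(\{1,3\},s+1)&\leq\tfrac12+h_1(s)+p_1(s)\\
&<\min\bigl\{\tfrac12+h_2(s),\tfrac58\bigr\}\\
&\leq I(\{2,3\},s+1).
\end{align*}
This contradicts the selection of $\{1,3\}$. For large $n$, the event
$T_2(n)\leq n/4$ therefore requires an inaccurate round later than $n/2$. By
Lemma~\ref{lem:accurate} there are almost surely finitely many inaccurate
rounds, so the probability of this event tends to zero. Thus
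$\E[T_2(n)]\geq(1/4-o(1))n$, and \eqref{eq:T2} gives the stated bound.

Finally, a Genie that uses its own history still earns at least $1/2$ per round.
PAUSE collects the term $p_1(t-1)$ only in rounds that increase $T_1$, so its
expected total reward is at most
\[
\frac n2-\frac{\E[T_2(n)]}{8}+\sum_{j\geq0}e^{-\eta j}.
\]
The series converges, so the same lower bound follows.\hfill$\square$

\end{document}
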